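# FREE BOUNDARIES, UNBALANCED OPTIMAL TRANSPORT AND NEURAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phung and Tran [20] connect neural differential equations with optimal transport through a regularized unbalanced problem with Pearson penalties. Without regularization, the optimal plan discards part of each measure and free boundaries appear. We develop the regularity theory of this unregularized problem in every dimension. For convex supports in arbitrary position and densities bounded above and below, the plan is induced by a bi-Hölder homeomorphism between contractible regions, and the free boundaries have no singular points. For smooth data, the free boundaries are $C^\infty$ inside the supports, and along them the optimal map or its inverse is a smooth fold. Consequently, neural flows approximate the true optimal flow uniformly. In the presence of a free boundary, accuracy $\varepsilon$ requires a time-integrated Lipschitz constant of exact order $\log(1/\varepsilon)$.

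**Contents.** 1. Introduction. 2. Settings and main results. 3. Proofs of the main results. Appendix A. Proofs of the lemmas.

## 1. Introduction

A neural differential equation moves data in $\mathbb R^d$ along a vector field
$$\xi_t(x)=\sum_{i=1}^N W_i(t)\,\sigma(A_ix+b_i).\tag{1}$$
If the particles also gain or lose mass at a rate $\zeta$, their distribution solves
$$\partial_t\mu_t+\nabla\cdot(\xi_t\mu_t)=\zeta_t\mu_t.\tag{2}$$
Ruiz-Balet and Zuazua [21] asked how near neural flows come to dynamic optimal transport. Phung and Tran [20] approached this question through the unbalanced problem
$$\min_{\gamma\ge0}\Big\{\int|x-y|^2d\gamma+\tau F(\gamma_x|f)+\tau F(\gamma_y|g)\Big\},\qquad F(\mu|f)=\int\Big(\frac{d\mu}{f\,dx}-1\Big)^2f\,dx,\tag{3}$$
where $\gamma_x,\gamma_y$ are the marginals of $\gamma$ and $F$ is the Pearson divergence.

They add a quadratic penalty and impose a positive lower bound on the density of $\gamma$. The marginals then fill the convex supports of $f$ and $g$, Caffarelli's theory [4] gives a regular map, and a Gaussian network approximates its flow. The regularization stays fixed in their convergence theorem, and their estimates degenerate as it is removed.

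The degeneration has a geometric cause. The function $(s-1)^2$ has finite slope at $s=0$, so the minimizer of (3) may abandon whole regions. Transport then takes place between unknown sets, for which no convexity is available, and the densities vanish at their edges. This leads to the following question.

**Free Boundary Problem:** *Is the true minimizer of* (3) *induced by a homeomorphism? How regular are the edges of the transported regions? Can its flow be approximated uniformly by flows of* (1)*, and can this be done with bounded controls?*

Theorems 2, 3 and 5 answer these questions. The last answer is negative whenever the data are smooth and a free boundary enters the interior of a support.

The regularity theorem of Gallouët, Ghezzi and Vialard [13] for the entropy-transport problems of [19] assumes infinite slope at zero, which excludes free boundaries. Free boundaries have been studied in optimal partial transport, where the transported density jumps across them. Caffarelli and McCann [6], Figalli [11] and Indrei [16] obtained $C^1$ and $C^{1,\alpha}$ regularity outside exceptional sets, and Chen, Liu and Wang [8] proved $C^{2,\alpha}$ regularity. Nontransverse contacts with the fixed boundary were excluded for the Monge–Ampère obstacle problem in [7].

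For prescribed convex supports with vanishing densities, Jhaveri and Savin [17] proved Hölder continuity, a Liouville theorem, and boundary expansions in the plane. In (3), both the supports and the vanishing densities depend on the solution. We know of no earlier regularity result for this free boundary problem.

Our strategy has three parts.

- First, we touch the unknown density factors from below by concave polynomials and show that these never degenerate. They replace the convexity of the supports required in [3]. Volume comparisons then give an engulfing inequality of the type studied in [12] (Subsections 3.1 and 3.2).
- Second, we prove that the boundary condition is strictly oblique, by adapting the monotonicity formula of Collins and Tong [9]. Tangential estimates, following the scheme of [4], then reduce the problem to the flat model of [17] (Subsections 3.3 and 3.4).
- Finally, we improve polynomial approximations to all orders, in the spirit of [10]. The linearized operator is of Tricomi type. The results on neural flows follow (Subsections 3.5 and 3.6).

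## 2. Settings and main results

2.1. **The optimality conditions.** Let $d\ge2$ and $\tau>0$. We always assume:

(A1) $\Omega_f=\operatorname{supp}f$ and $\Omega_g=\operatorname{supp}g$ are compact convex sets with nonempty interiors, on which $f$ and $g$ are measurable and lie between two positive constants.

(A2) $\operatorname{dist}(\Omega_f,\Omega_g)^2<4\tau$.

The supports may overlap. Condition (A2) only excludes the trivial minimizer $\gamma=0$. We set $F(\mu|f)=+\infty$ unless $\mu\ll f\,dx$.

**Lemma 1.** *Problem* (3) *has a minimizer. There are Lipschitz functions $a\ge0$ on $\Omega_f$ and $a^*\ge0$ on $\Omega_g$ such that every minimizer satisfies*
$$\gamma_x=\tau^{-1}af\,dx,\qquad\gamma_y=\tau^{-1}a^*g\,dy,$$
$$E(x,y):=a(x)+a^*(y)+\tfrac12|x-y|^2-2\tau\ge0,\qquad E=0\ \text{ on }\operatorname{supp}\gamma .$$
*The functions $a+\frac12|x|^2$ and $a^*+\frac12|y|^2$ are convex. Moreover, $a,a^*$ depend continuously on $\tau$ in the uniform norm, and their Lipschitz constants are bounded independently of $\tau$.*

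The proof is in Section A.1. We define the *active regions* and the *free boundary* by
$$U=\overline{\{a>0\}},\qquad V=\overline{\{a^*>0\}},\qquad\Sigma=U\cap\{a=0\}.$$
For example, $\Sigma$ meets $\operatorname{int}\Omega_f$ as soon as some point of $\Omega_f$ is farther than $2\sqrt\tau$ from $\Omega_g$. All results also hold with $f$ and $g$ exchanged.

2.2. **Global regularity.**

**Theorem 2.** *Under* (A1)–(A2)*, the minimizer of* (3) *is unique and has the form $(\mathrm{id},T)_\#\gamma_x$. There are $\alpha,c_0>0$ such that the following hold.*

(i) *The map $T:U\to V$ is a homeomorphism, with $T\in C^\alpha(U)$ and $T^{-1}\in C^\alpha(V)$.*

(ii) *The function $a|_U$ has an extension $\tilde a\in C^{1,\alpha}(\mathbb R^d)$ with $\nabla\tilde a=T-\mathrm{id}$ on $U$. At every $x_0\in\Sigma$, including points of $\partial\Omega_f$,*
$$\max_{x\in\Omega_f}\nabla\tilde a(x_0)\cdot(x-x_0)\ge c_0,\qquad U=\Omega_f\cap\{\tilde a\ge0\}\ \text{ near }x_0 .$$

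(iii) *The sets $U$ and $V$ are contractible.*

(iv) *If $f,g$ are smooth, then $T$ is a smooth diffeomorphism from $\operatorname{int}U$ onto $\operatorname{int}V$.*

Thus $\Sigma$ is cut out by a $C^{1,\alpha}$ hypersurface and $U$ has no cusps. However $f$ and $g$ oscillate, the transported regions are connected and have no holes. The proof is in Subsection 3.2.

2.3. **Smoothness of the free boundary.**

**Theorem 3.** *Assume in addition that $f\in C^\infty(\Omega_f)$, $g\in C^\infty(\Omega_g)$ and $\partial\Omega_g$ is smooth. Then $\Sigma\cap\operatorname{int}\Omega_f$ is a $C^\infty$ hypersurface, $T$ is $C^\infty$ up to it, and $T$ maps it into $\partial\Omega_g$. Near each of its points there are smooth coordinates in the source and in the target in which*
$$U=\{z_d\ge0\},\qquad T(z',z_d)=(z',z_d^2).\tag{4}$$
*In particular, near the image of such a point, $T^{-1}$ is $C^{1/2}$ and no better.*

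The proof occupies Subsections 3.3–3.5.

**Remark 4.** No uniform convexity is assumed. At the corners $\Sigma\cap\partial\Omega_f$ we prove only the regularity of Theorem 2, and we do not determine the best $\alpha$.

2.4. **Neural approximation of the true flow.** The optimal flow is $\mathbb T_t=(1-t)\,\mathrm{id}+tT$ on $U$, for $t\in[0,1]$. As in [20], let every component of $\sigma(x)$ equal $e^{-|x|^2}$.

**Theorem 5.** *Under* (A1)–(A2)*, for each $\varepsilon\in(0,\frac12)$ there is a field* (1) *with $N\le\varepsilon^{-C}$ whose flow $\mathbb T^\varepsilon_t$ satisfies*
$$\sup_{[0,1]\times U}\big(|\mathbb T_t^\varepsilon-\mathbb T_t|+|\partial_t\mathbb T_t^\varepsilon-\partial_t\mathbb T_t|\big)\le\varepsilon,\qquad\int_0^1\operatorname{Lip}(\xi_t)\,dt\le C\log\frac1\varepsilon .$$
*Conversely, assume the hypotheses of Theorem 3 and $\Sigma\cap\operatorname{int}\Omega_f\neq\emptyset$. Then every field whose time-one flow is uniformly within $\varepsilon$ of $T$ on $U$ satisfies*
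$$\int_0^1\operatorname{Lip}(\xi_t)\,dt\ge\frac12\log\frac1\varepsilon-C.$$

The proof is in Subsection 3.6.

**Remark 6.** Put $w_t=1-t+t\,a/(a^*\circ T)$. The measures $\mu_t=(\mathbb T_t)_\#(w_tf1_U\,dx)$ join $f1_U$ to $g1_V$, while the remaining mass is destroyed or created in place. Carrying the same weights along $\mathbb T^\varepsilon_t$ gives a solution of (2) with $\zeta_t\circ\mathbb T_t^\varepsilon=\partial_t\log w_t$. It stays within $\varepsilon$ of $\mu_t$ in the Wasserstein distance $W_\infty$. As in [20], these flows are constructed, and we do not claim that they minimize a training loss.

2.5. **Three model estimates.** We write $u=(u',u_d)$ and set
$$[u]=\max\{|u'|^{1/3},|u_d|^{1/2}\},\qquad\Lambda_ru=(r^3u',r^2u_d),$$
$$\mathcal C_r=\{[u]<r\},\qquad\mathcal C_r^+=\mathcal C_r\cap\{u_d>0\}.$$
The *weight* of a monomial is its degree of homogeneity under $\Lambda_r$. A *model* is a function
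$$G(u)=\tfrac12Hu'\cdot u'+\tfrac\beta6u_d^3,\qquad H>0,\quad\beta>0 .$$
The sign $\approx$ denotes two-sided bounds up to constant factors. Subscripts on functions of $u$ denote derivatives.

**Lemma 7.** *Let $K\ni0$ and $K^*$ be closed convex sets with nonempty interiors. Let $\rho,\rho^*$ be continuous concave functions on them, positive in the interiors. Suppose $K$ and $\rho$ are invariant under translations along a unit vector $\theta$. Let $r_0\le1$, and let $\Phi$ be convex and $C^1$ on $K\cap B_{3r_0}$, and $C^2$ in the interior. On this set assume, for some $C_0,M>1$:*

(P1) *At interior points, $\nabla\Phi\in\operatorname{int}K^*$ and $\rho^*(\nabla\Phi)\det D^2\Phi=\rho$. No subgradient at a point of $\partial K$ lies in $\operatorname{int}K^*$.*

(P2) *We have $\rho+|\nabla\Phi|\le C_0$ and, for $s\le1$,*
$$\Phi(u)-\Phi(u_1)-\nabla\Phi(u_1)\cdot(u-u_1)\ge\frac{|u-u_1|^M}{C_0},\qquad\int_{K^*\cap B_s(\nabla\Phi(u))}\rho^*\ge\frac{s^{d+1}}{C_0}.$$

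*Then $\Phi(t\theta)+\Phi(-t\theta)-2\Phi(0)\le Ct^2$ for $|t|<r_0$, where $C=C(d,M,C_0,r_0)$.*

**Lemma 8.** *Let $S$ be open, convex and symmetric in $u_d$, with $B_c\subset S\subset B_C$, and let $\kappa\approx1$. Let $\Theta$ be the convex Alexandrov solution of $\det D^2\Theta=\kappa|u_d|$ in $S$ with $\Theta=1$ on $\partial S$. Its minimum point $u^0$ lies on $\{u_d=0\}$. There are a uniform $\lambda>0$ and a model $G$ with $H\approx I$, $\beta\approx1$ such that*
$$|\Theta(u^0+u)-\Theta(u^0)-G(u)|\le C'G(u)^{1+\lambda}\qquad\text{for }u_d\ge0,\ |u|\le c'.$$

**Lemma 9.** *For a model with $H\approx I$ and $\beta\approx1$, let*
$$\mathcal DZ=\operatorname{cof}(D^2G):D^2Z=\det H\,\big(Z_{dd}+\beta u_d\,H^{-1}:D^2_{u'}Z\big).$$
*For $k\in\mathbb N$, let $\mathcal H_k$ be the space of polynomials $\pi$ with weights below $k$ such that $\mathcal D\pi=0$ and $\pi_d(u',0)=0$. Suppose $Z\in C^2(\overline{\mathcal C^+_{1/2}})$ satisfies $|\mathcal DZ|\le\eta$ and $|Z_d(u',0)|\le\eta$, with $\eta>0$. Then some $\pi\in\mathcal H_k$, with coefficients bounded by $C\|Z\|_\infty$, satisfies*
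$$|Z-\pi|\le C\eta+C\|Z\|_\infty[u]^k\quad\text{on }\mathcal C^+_{1/4}.$$

Lemmas 7 and 8 are versions of the Pogorelov estimate and the flat regularity theory of [4, 17]. We prove the three lemmas in Sections A.2–A.4.

## 3. Proofs of the main results

We use three classical facts on Alexandrov solutions. Here $\mathcal M\Theta$ is the Monge–Ampère measure of $\Theta$.

(F1) A strictly convex solution with positive Hölder right-hand side has interior Hölder estimates for its Hessian on normalized sections [1]. Higher regularity follows from Schauder theory.

(F2) Suppose $\mathcal M\Theta$ is doubling on convex sets and has mass $\approx1$, and $\Theta$ is constant on the boundary of a normalized convex domain. Then $\Theta$ has uniform interior $C^{1,\alpha}$ estimates and a uniform power modulus of strict convexity. Its compactly contained sections $S'$ of height $h$ satisfy $|S'|\,\mathcal M\Theta(S')\approx h^d$ [2, 15].

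(F3) Convex functions equal to the same constant on the boundary of a convex set $S\subset B_C$ satisfy
$$\|\Theta_1-\Theta_2\|_\infty\le C'\,|\mathcal M\Theta_1-\mathcal M\Theta_2|(S)^{1/d}.$$
Indeed, solve $\mathcal MZ=|\mathcal M\Theta_1-\mathcal M\Theta_2|$ with zero boundary values. Comparison gives $\Theta_i+Z\le\Theta_j$, and Alexandrov's estimate bounds $Z$ [15].

3.1. **Convex analysis.** Fix a minimizer $\gamma$ and let $\Gamma=\operatorname{supp}\gamma$. Its projections are $U$ and $V$. Given a base point $(x_0,y_0)$ with $E(x_0,y_0)=0$, we express all functions, sets and measures in the variables $u=x-x_0$ and $v=y-y_0$. Put $\nu=y_0-x_0$ and
$$\Phi(u)=E(x_0+u,y_0),\qquad q(u)=a(x_0)+\nu\cdot u-\tfrac12|u|^2,$$
$$\Psi(v)=E(x_0,y_0+v),\qquad q^*(v)=a^*(y_0)-\nu\cdot v-\tfrac12|v|^2 .$$
The functions $\Phi,\Psi$ are convex, nonnegative and vanish at $0$. A direct computation gives
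$$a=q+\Phi,\qquad a^*=q^*+\Psi,\qquad E=\Phi(u)+\Psi(v)-u\cdot v.\tag{5}$$
In particular, if $(u,v)\in\Gamma$, then $v\in\partial\Phi(u)$, $u\in\partial\Psi(v)$ and $\Phi(u)+\Psi(v)=u\cdot v$.

**Proposition 10.** *There is $c_0>0$, locally uniform in $\tau$, such that $\max_{\Omega_f}q\ge c_0$ and $\max_{\Omega_g}q^*\ge c_0$ at every base point.*

*Proof.* By compactness, Lemma 1 and symmetry, it suffices to exclude $\max q\le0$. In that case $a(x_0)=0$ and $\nu\cdot u\le0$ on $\Omega_f$.

If also $\max q^*\le0$, then $a^*(y_0)=0$ and $\nu\cdot v\ge0$ on $\Omega_g$. This gives $\operatorname{dist}(\Omega_f,\Omega_g)^2=|\nu|^2=4\tau$, contrary to (A2). Hence $\max q^*>0$. Since $q^*$ is concave, $q^*(0)\ge0$ and $a^*\ge q^*$, we get $\gamma_y(B_r)\ge cr^{d+1}$ for small $r$.

On the other hand, if $(u,v)\in\Gamma$ and $|v|\le r$, then (5) gives
$$0\le a(u)\le u\cdot v-\tfrac12|u|^2 .$$
So $|u|\le2r$ and $a(u)\le r^2/2$. Therefore $\gamma_y(B_r)\le Cr^{d+2}$, a contradiction. $\square$

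From now on the base point lies in $\Gamma$. Define the convex *sections*
$$P_h=\{u\in\Omega_f:\Phi\le h\},\qquad Q_h=\{v\in\Omega_g:\Psi\le h\},$$
and put $m(h)=\int_{P_h}(q+h)$ and $m^*(h)=\int_{Q_h}(q^*+h)$. On $P_h$ we have $0\le a\le q+h$. The concavity of $q$ and the convexity of $\Phi$ give, for $R\ge1$,
$$\gamma_x(P_h)\le Cm(h),\qquad m(Rh)\le R^{d+1}m(h),\qquad m(h)\approx|P_h|\max_{P_h}(q+h).\tag{6}$$
The same holds for $m^*$.

**Proposition 11.** *There is $M>2$ such that, uniformly in the base point,*
$$m(h)\approx m^*(h)\approx\gamma(\{u\cdot v\le h\})\quad\text{for small }h,\tag{7}$$
$$|u\cdot v|\le Ch\quad\text{for }u\in P_h,\ v\in Q_h,\tag{8}$$
$$u\cdot v\le M\min\{\Phi(u),\Psi(v)\}\quad\text{for }(u,v)\in\Gamma.\tag{9}$$

*Proof.* Since the supports are bounded, only small heights matter. Choose $\bar u\in\Omega_f$ with $q(\bar u)\ge c_0$. For $u_1\in P_h$, consider the points
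$$u=\tfrac18u_1+\tfrac18u_2+\tfrac h{c_0}\bar u,\qquad u_2\in P_h .$$
Concavity gives $q(u)\ge\frac18(q(u_2)+h)$, so these points have $\gamma_x$-measure at least $cm(h)$. Convexity gives $\Phi\le Ch$ at $2u$ and at $u\pm\frac18u_1$. If $(u,v)\in\Gamma$, the subgradient inequality then yields $u\cdot v\le C_1h$ and $|u_1\cdot v|\le C_1h$, for a constant $C_1\ge1$. Thus
$$cm(h)\le\gamma(\{u\cdot v\le C_1h,\ |u_1\cdot v|\le C_1h\})\le\gamma_y\big(Q_{C_1h}\cap\{|u_1\cdot v|\le C_1h\}\big).$$
Together with (6) and symmetry, this proves (7).

It then also shows that the slab $\{|u_1\cdot v|\le C_1h\}$ contains a fixed fraction of the volume of $Q_{C_1h}$. The volume of a convex body is at least $1/d$ times its width times its largest perpendicular slice. Hence the width of $Q_{C_1h}$ in the direction $u_1$ is at most a constant times that of the slab. Since $0\in Q_{C_1h}$, we obtain (8).

To prove (9), let $(u_1,v_1)\in\Gamma$, let $h>\Phi(u_1)$ be small, and put $D=u_1\cdot v_1$. The concave minorant of $a^*$ based at $(u_1,v_1)$ is
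$$q_1^*(v)=q^*(v)+u_1\cdot v-\Phi(u_1).$$
It satisfies $q_1^*(v_1)\ge0$, and $q_1^*\ge q^*-C_2h$ on $Q_h$ by (8). Choose $\bar v\in\Omega_g$ with $q_1^*(\bar v)\ge c_0$, and set
$$R_t=\tfrac t8v_1+\tfrac18Q_h+\tfrac{(C_2+1)h}{c_0}\,\bar v,\qquad0\le t\le1 .$$
As before, $\gamma_y(R_t)\ge cm^*(h)$. By (8), $|u_1\cdot v-tD/8|\le Ch$ on $R_t$. So at least $cD/h$ of these sets are pairwise disjoint.

For $v\in R_t$, convexity and (5) give
$$\Psi(2v)\le\tfrac t4D+Ch,\qquad\Psi(v)\ge u_1\cdot v-h\ge\tfrac t8D-Ch .$$
If $(u,v)\in\Gamma$, it follows that
$$\Phi(u)=u\cdot v-\Psi(v)\le\Psi(2v)-2\Psi(v)\le Ch.$$
All the sets $R_t$ therefore receive their mass from $P_{Ch}$, whose mass is at most $Cm^*(h)$. This forces $D\le Mh$. Letting $h\downarrow\Phi(u_1)$ and using symmetry proves (9). $\square$

3.2. **Proof of Theorem 2.** Suppose the segment $[0,u]$ lies in $U$, and let $\varphi(t)=\Phi(tu)$. By (9), $\varphi\le(1-1/M)\,t\varphi'$ almost everywhere. With $\alpha=1/(M-1)$, integration gives
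$$\Phi(tu)\le t^{1+\alpha}\Phi(u),\qquad0\le t\le1.\tag{10}$$
The convex set $\Omega_f\cap\{q\ge0\}$ lies in $U$. By Proposition 10 it contains $0$ and a ball of radius $c$. Hence $P_h$ contains a ball of radius $ch^{1-1/M}$ for $h\le1$. By (8) and symmetry,
$$\operatorname{diam}P_h+\operatorname{diam}Q_h\le Ch^{1/M}.\tag{11}$$
For $(u,v)\in\Gamma$, take $h=|u||v|$. This gives $|v|\le C|u|^\alpha$ and $|u|\le C|v|^\alpha$, which is (i). By (11), $E(x_0,\cdot)$ vanishes only at $y_0$. Lemma 1 then gives uniqueness.

On $U$ we have $0\le\Phi\le C|u|^{1+\alpha}$. So (5) and Whitney's extension theorem provide $\tilde a$. Let $x_0\in\Sigma$ and $q(\bar u)\ge c_0$. Then $\nu\cdot\bar u\ge c_0$, which is the inequality in (ii).

Suppose a point $u\in\Omega_f\setminus U$ near $0$ had $\tilde a(u)\ge0$. The segment from $u$ to $\bar u$ enters $\{q>0\}\subset U$ within distance $C|u|$. At its first point in $U$ we have $\tilde a=a=0$. But $\tilde a$ is strictly increasing along this short piece, a contradiction. This proves (ii).

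In particular $\operatorname{int}U=\operatorname{int}\Omega_f\cap\{a>0\}$, and likewise for $V$. By invariance of domain, $T$ maps $\operatorname{int}U$ onto $\operatorname{int}V$. There $T$ is the gradient of the strictly convex function $\phi=a+\frac12|x|^2$, which is an Alexandrov solution of
$$\det D^2\phi=\frac{af}{(a^*g)\circ\nabla\phi}.\tag{12}$$
Applying (F1) to this equation and its dual proves (iv).

For (iii) we vary $\tau$. Let $\operatorname{pr}$ be the nearest-point projection onto $\Omega_f$, and define on $U_\tau$
$$H_t^\tau(x)=(1-t)x+t\operatorname{pr}T_\tau(x).$$
The polynomial $q$ based at $(x,T_\tau x)$ attains its maximum over $\Omega_f$ at $\operatorname{pr}T_\tau(x)$. Hence
$$a_\tau\circ H_t^\tau\ge(1-t)a_\tau+tc_0 .$$
If $\|a_\tau-a_{\tau'}\|_\infty\le c_0/3$, then $H_1^\tau$ maps $U_\tau$ into $U_{\tau'}$, and $H_1^{\tau'}$ maps $U_{\tau'}$ into $U_\tau$. The homotopies $H_t^\tau$ and $H_t^{\tau'}\circ H_1^\tau$ stay in $U_\tau$. So the identity of $U_\tau$ is homotopic to a map factoring through $U_{\tau'}$, and conversely. Contractibility is therefore locally constant in $\tau$.

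For large $\tau$ we have $U_\tau=\Omega_f$. Indeed, a zero of $a$ would give $a\le C$ and $a^*\ge2\tau-C$, contradicting $\int af=\int a^*g$. This proves (iii). $\square$

3.3. **Strict obliqueness.** We now assume the hypotheses of Theorem 3. Fix a relatively open set $\Sigma_0\Subset\Sigma\cap\operatorname{int}\Omega_f$. The base point is $(x_0,T(x_0))$ with $x_0\in\overline{\Sigma_0}$. Constants are uniform in $x_0$, and $h$ is small. Here $q=\nu\cdot u-\frac12|u|^2$ and $|\nu|\ge c$.

First, $a^*(y_0)>0$. Otherwise (5) gives $\nu\cdot v\le\Psi(v)$ on $\Omega_g$. For small $t>0$, the point $u=t\nu$ lies in $U$, and its image satisfies $u\cdot v\le t\Psi(v)\le t\,u\cdot v$. Then $\Phi(u)=0$, contrary to (11).

Since $y_0\in\partial V$, it follows that $y_0\in\partial\Omega_g$ and that $V=\Omega_g$ near $y_0$. Let $\nu^*$ be the inner unit normal at $y_0$, and put $\omega=\omega(h)=\max_{P_h}\nu\cdot u$. By (10) and (11),
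$$ch^{1-1/M}\le\omega\le Ch^{1/M},\qquad ch^{1-1/M}\nu^*\in Q_{h/2}.\tag{13}$$

**Proposition 12.** *There is a matrix $A$ with the following property. Substitute $Au$ for $u$ and $hA^{-T}v$ for $v$, divide $\Phi,\Psi$ by $h$, and divide $a,q$ by $\omega$. In these normalized variables:*

(N1) *$U\cap B_c\subset P_1\subset B_C$ and $\Omega_g\cap B_c\subset Q_1\subset B_C$. Both $P_1\cap\{q\ge c\}$ and $Q_1$ contain balls of radius $c$, and $q$ has bounded coefficients.*

(N2) *Sections of bounded height $s$, based at any $(u_1,v_1)\in\Gamma$ with $u_1\cdot v_1\le M$, have diameter at most $Cs^{1/M}$.*

*Moreover $m(h)\approx\omega|\det A|$ and $m^*(h)\approx h^d/|\det A|$.*

*Proof.* Let $\mathcal B=\{u:|u\cdot v|\le h\text{ for all }v\in Q_h\}$. By (8), $P_h\subset C\mathcal B$. If $(u,v)\in\Gamma$ and $\Phi(u)=Rh>h$, then $u\cdot v\ge Rh$, while $v\in MRQ_h$ by (9). Hence
$$U\cap\tfrac1{2M}\mathcal B\subset P_h.$$
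Symmetrically, $Q_h$ contains each $v\in V$ with $\max_{P_h}|u\cdot v|\le h/(2M)$.

On $P_h$ we have $\frac12|u|^2\le\nu\cdot u+h\le2\omega$. So $Q_h\supset\Omega_g\cap B_{ch/\sqrt\omega}$, and consequently $\mathcal B\subset B_{C\sqrt\omega}$. Take $u_*\in P_h$ with $\nu\cdot u_*=\omega$. For a small constant $s_0$, these inclusions give
$$s_0\big(u_*+(\mathcal B\cap\{\nu\cdot u\ge0\})\big)\subset P_h\cap\{q\ge s_0\omega/2\}.\tag{14}$$
Choose $A$ by John's lemma, so that $AB_1$ is comparable to $\mathcal B$. The normalized $Q_1$ is then bounded and has width at least $c$ in every direction. Also $|q|\le1$ on the normalized $P_1$. This proves (N1) and the last assertion.

For (N2), the sections of height $C$ based at $(u_1,v_1)$ contain the two balls of (N1), by (5). The minorant of $a$ based there is at least $c-Ch/\omega>0$ on the first ball. Thus the segments from $u_1$ and $v_1$ to the respective balls lie in $U$ and $V$. The derivation of (11) from (10) and (8) now applies in the normalized variables. $\square$

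**Proposition 13.** *We have $\nu\cdot\nu^*\ge c$.*

*Proof.* We first show that $\omega\ge c\sqrt h$. On $\Gamma$ let $D=u\cdot v$, regarded as a function of either variable. Put $\chi=(1-D/h)_+$ and $I(h)=\int\chi\,d\gamma$. By (6) and (7), $I(h)\approx m(h)$. For almost every $h$,
$$hI'(h)=\int_{\{D<h\}}\frac Dh\,d\gamma .$$

For $s<1$, the convex set $K=\Omega_f\cap\{q>0\}$ contains $sK$, and $q(su)\ge sq(u)$. Hence
$$\int_K\chi(u)q(u)\,du\ge s^{d+1}\int_K\chi(su)q(u)\,du .$$
Since $D$ increases along rays, Fatou's lemma applies as $s\uparrow1$ and gives
$$(d+1)\int_K\chi q\,du\ge\int_{K\cap\{D<h\}}\frac Dh(1+X)\,q\,du,\qquad X=\frac{u\cdot D^2\Phi\,u}D .$$
The same argument on $K^*=\Omega_g\cap B_c$ gives
$$d\int_{K^*}\chi\,dv\ge\int_{K^*\cap\{D<h\}}\frac Dh(1+X^*)\,dv,\qquad X^*=\frac{v\cdot D^2\Psi\,v}D .$$
At corresponding points the two Hessians are inverse to each other, so $XX^*\ge1$. Replace $X,X^*$ by their minima with $2$. Their sum is still at least $2$, and all integrands are now bounded.

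By (11) and (13), suitable constant multiples of $q_+du$ and $dv$ differ from $\gamma_x$ on $P_h$ and from $\gamma_y$ on $Q_h$ by at most $Ch^{1/M}m(h)$ in total variation. We may therefore pass to $\gamma$ in both inequalities and add them:
$$4hI'(h)\le(2d+1+Ch^{1/M})\,I(h).$$
Integration gives $I(h)\ge ch^{(2d+1)/4}$. But $I(h)^2\approx m(h)m^*(h)\approx h^d\omega$ by Proposition 12. Thus $\omega\ge c\sqrt h$.

Suppose now that $\nu\cdot\nu^*\le0$, and let $r=ch^{1-1/M}$ as in (13). By the interior ball condition, $v_t=r\nu^*-t\nu$ lies in $\operatorname{int}V$ for $0\le t\le c\sqrt r$. Let $u_t$ be its preimage. From $a\ge0$, (5) and (9),
$$\frac d{dt}\Psi(v_t)=-\nu\cdot u_t\le\Phi(u_t)\le M\Psi(v_t).$$
Hence $v_t\in Q_h$ on this interval. Pairing its endpoints with $u_*$ in (8) gives $\sqrt r\,\omega\le Ch$. So $\omega\le Ch^{1/2+1/(2M)}$, a contradiction for small $h$. Thus $\nu\cdot\nu^*>0$, and compactness makes the bound uniform. $\square$

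3.4. **The leading term at the free boundary.** Choose a matrix $L=L_{x_0}$ which maps $e_d^\perp$ isometrically onto $\nu^\perp$ and satisfies $Le_d=\nu^*/(\nu\cdot\nu^*)$. We pass to the *adapted variables* $x=x_0+Lu$, $y=y_0+L^{-T}v$. Near the origin,
$$q=u_d-\tfrac12|Lu|^2,\qquad\Omega_g=\{v_d\ge\varrho(v')\},\qquad0\le\varrho\le C|v'|^2 .$$
Since $a^*=q^*(v)+u\cdot v-\Phi(u)$ on $\Gamma$, equation (12) becomes
$$\det D^2\Phi=(q+\Phi)\,\mathcal K(u,\Phi,\nabla\Phi)\ \text{ in }\operatorname{int}U,\qquad\Phi_d=\varrho(\nabla'\Phi)\ \text{ on }\Sigma.\tag{15}$$
After extending $g$, the function $\mathcal K$ is smooth and positive near $0$.

**Proposition 14.** *There are $\delta\in(0,1)$ and, at each $x_0$, a model $G$ with $H\approx I$, $\beta\approx1$, such that $|\Phi-G|\le C[u]^{6+\delta}$ on $U$ near $0$. Moreover $|T(x)-T(x_0)|\le C|x-x_0|$.*

*Proof.* **Step 1: tangential sizes.** We claim that for every $\epsilon>0$,
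$$|u'|\le C_\epsilon h^{1/2-\epsilon}\ \text{ on }P_h,\qquad|v'|\le C_\epsilon h^{1/2-\epsilon}\ \text{ on }Q_h.\tag{16}$$

Take any sequence of base points and heights $h\to0$, and normalize by Proposition 12. Along a subsequence, $q\to q_\infty$ and $\Omega_g$ converges locally to a convex set $K^*$. By (N1) and (N2), the maps and their inverses are uniformly Hölder near $0$.

The limit is a homeomorphism $\nabla\Phi_\infty$, with inverse $\nabla\Psi_\infty$, between relative neighborhoods of $0$ of uniform size in $K=\{q_\infty\ge0\}$ and $K^*$. It carries the density $q_\infty$ to a constant density, which is $\approx1$ by (7). Interior points correspond to interior points, and the potentials are smooth there by (F1).

Both potentials satisfy (P1) and (P2) with uniform constants on a smaller ball. Only the last part of (P1) needs an argument. Suppose a subgradient at $u\in\partial K$ lay in $\operatorname{int}K^*$. Then so would subgradients arbitrarily close to $\nabla\Phi_\infty(u)$. These are gradients at interior points, contradicting strict convexity. The same argument applies to $\Psi_\infty$.

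Fix $i<d$ and put $\ell(h)=\max_{Q_h}|v\cdot e_i|$. Suppose $\ell(h)\ge\sqrt h$ along the sequence. The normalized unit vector $\theta$ in the direction corresponding to $e_i$ has original length $\approx h/\ell(h)\le\sqrt h$. Hence the normalized $q$ satisfies $q(t\theta)=O(t^2h/\omega)\to0$. So the concave function $q_\infty$ is invariant along the limit of $\theta$.

Lemma 7 gives $\Phi_\infty(\pm t\theta)\le Ct^2$. By (5), $|\theta\cdot v|\le C\sqrt s$ where $\Psi_\infty\le s$, for small $s$. By compactness, for each small fixed $s$ and all sufficiently small $h$,
$$\ell(sh)\le\max\{C\sqrt s\,\ell(h),\sqrt h\},$$
with $C$ independent of $s$. Choosing $s$ with $C\le s^{-\epsilon}$ and iterating proves the second bound in (16).

For the first, use $\ell(h)=\max_{P_h}|u\cdot e_i|$. The corresponding normalized unit vector $\theta$ in the target is now a tangent vector $v$ of original length at most $C\sqrt h$. We have $tv+Ct^2he_d\in\Omega_g$, and the normalized length of $he_d$ tends to zero by (10). Hence $K^*$ contains a line in the limiting direction and is invariant along it. We apply Lemma 7 to $\Psi_\infty$ and conclude as before.

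**Step 2: reflection.** Define on $\mathbb R^d$
$$\bar\Phi(u)=\max_{v\in\Omega_g}\big(u\cdot v-\Psi(v)\big).$$
This function is convex, nonnegative and nondecreasing in $u_d$. It equals $\Phi$ on $U$, and $a=(q+\bar\Phi)_+$ on $\Omega_f$. By (11),
$$|v|\le C|u|^\alpha\quad\text{for }v\in\partial\bar\Phi(u).\tag{17}$$

For small $u$, such a $v$ lies in $V$, and it lies in $\partial\Omega_g$ unless $u\in\operatorname{int}U$. So near $0$ the measure $\mathcal M\bar\Phi$ has density $a\,(\mathcal K(0)+O(|u|^\alpha))$. Differentiating $\Psi$ along $[0,v]$ gives $u\cdot v\ge T^{-1}(v)\cdot v$. Thus $\bar\Phi(u)\ge\Phi(T^{-1}v)$, and (9) yields
$$\partial\bar\Phi(u)\subset Q_{Mh}\quad\text{if }u\text{ is small and }\bar\Phi(u)\le h.\tag{18}$$

By (14), $|u_d|\le C\omega$ on $\mathcal B$. The downward vertical segment of length $c\omega$ from $s_0u_*$ stays in $\{q>0\}$, hence in $P_h$. So $c\omega e_d\in\mathcal B$, and we may take $A=\operatorname{diag}(A',\omega)$ in Proposition 12.

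Work in these normalized variables, on a large fixed ball. By (13) and (16), with $\eta$ a small positive power of $h$,
$$|q-u_d|\le\eta,\qquad0\le\varrho\le\eta,\qquad h/\omega<\eta .$$
The function $\hat\Phi(u)=\bar\Phi(u',|u_d|-2\eta)$ is convex, with minimum $\hat\Phi(0)=0$. By (N1), $\bar\Phi\le C|u|$ near $0$, and $\bar\Phi\ge c|u|-C$ for $u_d\ge-1$. Hence $S=\{\hat\Phi<1\}$ lies between two fixed balls centered at $0$.

In $S\setminus\{u_d=0\}$, the measure $\mathcal M\hat\Phi$ has density $\kappa|u_d|+O(\eta)$, with $\kappa\approx1$. Points of $S\cap\{u_d=0\}$ correspond to points outside $U$. By (18), their subgradients lie in $B_C\cap\{|v_d|\le\eta\}$. So this plane carries mass $O(\eta)$.

Let $\Theta$ be the solution in Lemma 8. By (F3), $\|\hat\Phi-\Theta\|_\infty\le C\eta^{1/d}$. Comparing minima gives $|u^0|\le C\eta^{1/(2d)}$. Thus, for small $s$,
$$|\bar\Phi-G|\le Cs^{1+\lambda}+C\eta^{1/(2d)}\quad\text{on }\{u_d\ge0,\ G\le s\}.$$

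**Step 3: convergence of the models.** Take $s$ to be a sufficiently small power of $h$, put $t=sh$, and return to the adapted variables. For every small $t$ we obtain a model $G^t$ such that
$$|\bar\Phi-G^t|\le Ct^{1+\delta_1}\quad\text{on }\{u_d\ge0,\ G^t\le t\},$$
with a fixed $\delta_1>0$.

The connected set $\{u_d\ge0,\ G^{t/2}\le t/2\}$ cannot meet $\{G^t=t\}$, so both estimates hold on it. All models have weight $6$, and therefore $|G^t/G^{t/2}-1|\le Ct^{\delta_1}$ on the half-space. Starting from a fixed $t$, the models at dyadic heights converge to a model $G$ with $H\approx I$ and $\beta\approx1$. Moreover $|\bar\Phi-G|\le CG^{1+\delta_1}$ near $0$ for $u_d\ge0$.

By monotonicity in $u_d$, $\bar\Phi\le C|u|^2$ in a full neighborhood of $0$. Convexity gives the bound on $T$. Finally, if $u\in U$ and $u_d<0$, then $|u_d|\le\Phi(u)\le C|u'|^2$. So (17) gives $|\Phi(u)-\bar\Phi(u',0)|\le C|u'|^{2+\alpha}$, and the expansion holds there too. $\square$

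3.5. **Proof of Theorem 3.** By Proposition 14, $|u_d|\le C|u'|^2$ on $\Sigma$, and $L_{x_0}$ may locally be chosen Lipschitz in $x_0$. By Proposition 13, the map $(x_1,s)\mapsto x_1+sL_{x_1}e_d$ is then a local bi-Lipschitz parametrization of a neighborhood of $\Sigma_0$.

We say that $\Phi$ has *order* $k$ if at each $x_0\in\Sigma_0$ there is a polynomial $p$ with $|\Phi-p|\le C[u]^k$ on $U$ near $0$. The degree, coefficients and constants must be locally uniform in $x_0$. We know that $\Phi$ has order $6+\delta$. We show that order $k\ge6+\delta$ implies order $k'$, for any noninteger $k'\in(k+\delta/8,k+\delta/4)$.

Put $w=\Phi-p$ and $\epsilon=\delta/4$. Let $\|w\|_r$ be the supremum of the absolute values of the derivatives of $w\circ\Lambda_r$ of order at most two on $\mathcal C_1\cap\Lambda_r^{-1}(\operatorname{int}U)$.

**Step 1: derivatives of the error.** We claim that
$$\|w\|_r\le Cr^{k-\epsilon}.\tag{19}$$
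On a fixed ball about $e_d$, the functions $r^{-6}\Phi\circ\Lambda_r$ converge to $G$. By (15) and (F1), they are bounded in every $C^j$ on a smaller ball. Interpolation gives
$$|D^j(w\circ\Lambda_r)(e_d)|\le C_jr^{k-\epsilon}\quad\text{for every }j.\tag{20}$$

Any point of $\mathcal C_r\cap\operatorname{int}U$ has the form $x_1+r_1^2L_{x_1}e_d$, with $x_1\in\Sigma$, $|x_1-x_0|\le Cr^3$ and $r_1\le Cr$. After rescaling by $\Lambda_r$, the adapted variables at $x_0$ and $x_1$ differ by a uniformly bi-Lipschitz affine map.

The polynomials approximating $\phi$ at these two points differ by $O(r^k)$ on a fixed rescaled ball, hence also in $\|\cdot\|_r$. By (20) at $x_1$, the remaining error contributes at most $C(r/r_1)^6r_1^{k-\epsilon}\le Cr^{k-\epsilon}$. This proves (19).

In particular $\|\Phi-G\|_r\le Cr^{6+\delta/2}$. Also $\|p-G\|_r\le Cr^7$, since $p-G$ has no monomial of weight at most $6$.

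**Step 2: linearization.** Let $u_d=\varsigma(u')$ be the smooth surface $\{q+p=0\}$ near $0$. Define the smooth residuals
$$\mathcal F=\det D^2p-(q+p)\,\mathcal K(u,p,\nabla p),\qquad\mathcal G(u')=\big(p_d-\varrho(\nabla'p)\big)(u',\varsigma(u')).$$
On $\Sigma$ we have $|q+p|=|w|$, so $|u_d-\varsigma(u')|\le C|w|$. Subtract the residuals from (15) and expand the determinant about $D^2G$ in rescaled variables. This gives
$$|\mathcal Dw+\mathcal F|\le Cr^{\delta/2-4}\|w\|_r\ \text{ in }\mathcal C_r\cap\operatorname{int}U,\qquad|w_d+\mathcal G|\le C\|w\|_r\ \text{ on }\mathcal C_r\cap\Sigma .$$

By (19), the Taylor series of $\mathcal F$ and $\mathcal G$ contain only weights at least $k-\epsilon-4$ and $k-\epsilon-2$, respectively. Given polynomials of weights $j-4$ and $j-2$, recursion in powers of $u_d$ produces a polynomial $R$ of weight $j$ for which $\mathcal DR$ and $R_d(u',0)$ equal them. We use this to cancel the terms with $k-\epsilon\le j<k'$. After correcting $p$ accordingly, (19) still holds, and
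$$|\mathcal Dw|\le Cr^{k'-4}\ \text{ in }\mathcal C_r\cap\operatorname{int}U,\qquad|w_d|\le Cr^{k'-2}\ \text{ on }\mathcal C_r\cap\Sigma.\tag{21}$$
In the second estimate we used $|u_d|\le Cr^6$ on $\mathcal C_r\cap\Sigma$.

**Step 3: improvement.** Let $n=\lceil k'\rceil$ and
$$\mathcal E(r)=\min_{\pi\in\mathcal H_n}\ \sup_{\mathcal C_r\cap U}|w-\pi| .$$
Let $\pi^r$ attain the minimum. By (19) and equivalence of norms on polynomials, $\|w-\pi^r\|_r\le Cr^{k-\epsilon}$.

The rescaled free boundary is within $Cr^4$ of $\{u_d=0\}$. So, for a suitable $C_3$,
$$Z(u)=(w-\pi^r)\big(\Lambda_r(u+C_3r^4e_d)\big)$$
is $C^2$ on $\overline{\mathcal C^+_{1/2}}$. The shift changes values, first derivatives and $\mathcal DZ$ by $O(r^{4+k-\epsilon})$. By (21), Lemma 9 applies with $\eta=Cr^{k'}$. Undoing the shift, we obtain for $\vartheta\le1/8$
$$\mathcal E(\vartheta r)\le C\vartheta^n\mathcal E(r)+Cr^{k'},$$
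with $C$ independent of $\vartheta$.

Since $n>k'$, iteration with a small $\vartheta$ gives $\mathcal E(r)\le Cr^{k'}$. The coefficients of weight $j<k'$ in $\pi^r-\pi^{r/2}$ are therefore $O(r^{k'-j})$. Summing them gives $\pi\in\mathcal H_n$ with $|w-\pi|\le C[u]^{k'}$. Thus $\Phi$ has order $k'$.

**Step 4: conclusion.** It follows that $\Phi$ has every order. Using (20) with $k>3j+1$, all derivatives of $\phi$ are locally bounded up to $\Sigma_0$. Hence $a$ and $T$ are $C^\infty$ up to $\Sigma_0$. Since $\nabla a\ne0$ there, $\Sigma_0$ is smooth.

By Proposition 14, $DT(x_0)$ has rank $d-1$ and kernel $\mathbb R\nu^*$. By (12), $\det DT$ is a smooth positive multiple of $a$. Its derivative along the kernel is nonzero, because $\nabla a\cdot\nu^*=\nu\cdot\nu^*>0$. These conditions define a fold, and Whitney's normal form [14, Chapter III] gives (4). $\square$

3.6. **Proof of Theorem 5.** Let
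$$\bar\phi(x)=\max_{y\in\Omega_g}\big(x\cdot y-a^*(y)-\tfrac12|y|^2\big).$$
Let $\bar\phi_s$ be its mollification at a small scale $s$, and put $T_s=\nabla\bar\phi_s+s\,\mathrm{id}$. Then $sI\le DT_s\le(C/s)I$. Estimate (17) uses only (11), so it holds at every base point under (A1)–(A2). It gives $|T_s-T|\le Cs^\alpha$ on $U$.

The diffeomorphisms $(1-t)\,\mathrm{id}+tT_s$ are the flow of a field $\xi^s_t$. Its derivative is symmetric, with eigenvalues $(\lambda-1)/(1-t+t\lambda)$ for $\lambda\in[s,C/s]$. Hence
$$\operatorname{Lip}(\xi_t^s)\le C/s,\qquad\int_0^1\operatorname{Lip}(\xi_t^s)\,dt\le2\log(C/s).$$
Project its values onto a large fixed ball and multiply by a fixed spatial cutoff. This preserves these bounds, up to the constant, and preserves the trajectories starting in $U$.

Convolve the resulting field with a Gaussian of width $s^5$, and replace the convolution integral by a Riemann sum of mesh $s^{15}$. The result has the form (1), with $A_i=s^{-5}I$, diagonal $W_i(t)$ and $N\le Cs^{-15d}$. The convolution changes the field by $O(s^4)$ and does not increase its Lipschitz constant. The quadrature error is $O(s^5)$ in $C^1$.

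By Gronwall's inequality, positions change by $O(s^2)$, and so velocities change by $O(s)$. Taking $s=c\varepsilon^{1/\alpha}$ proves the first assertion.

For the converse, (4) provides two points of $U$ at distance at least $c\sqrt\varepsilon$ whose images under $T$ are at distance at most $\varepsilon$. Their images under the given flow are at distance at most $3\varepsilon$. Gronwall's inequality backward in time gives
$$c\sqrt\varepsilon\le3\varepsilon\exp\int_0^1\operatorname{Lip}(\xi_t)\,dt .\qquad\square$$

## Appendix A. Proofs of the lemmas

A.1. **Proof of Lemma 1.** A minimizing sequence has bounded mass and marginals bounded in $L^2$. The direct method gives a minimizer, and strict convexity makes its marginals unique. Write them as $af/\tau$ and $a^*g/\tau$.

Variations by bounded nonnegative densities give $E\ge0$ almost everywhere. Variations by $\pm\gamma$ give $\int E\,d\gamma=0$. Define
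$$\hat a(x)=\operatorname*{ess\,sup}_{y\in\Omega_g}\big(2\tau-a^*(y)-\tfrac12|x-y|^2\big).$$
Its Lipschitz constant depends only on the supports, $\hat a+\frac12|x|^2$ is convex, and $a\ge\hat a_+$ almost everywhere.

For almost every $y$, the expression in parentheses is at most $\hat a(x)$ for all $x$, by continuity in $x$. Since the marginals are absolutely continuous, $E\ge a-\hat a_+\ge0$ holds $\gamma$-almost everywhere. Thus $a=\hat a_+$ almost everywhere on $\{a>0\}$, and hence almost everywhere on $\Omega_f$.

The same argument applies to $a^*$. With these representatives, the assertions on $E$ follow by continuity, and the convexity assertions are clear. Limits of minimizers as $\tau$ varies are minimizers. Uniqueness of the marginals and the Lipschitz bound then give continuity in $\tau$. $\square$

A.2. **Proof of Lemma 7.** We use a contact set argument, as in the theory of the linearized Monge–Ampère equation [5]. Put
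$$\Phi^t(u)=\tfrac12\big(\Phi(u+t\theta)+\Phi(u-t\theta)\big),\qquad w=\Phi^t-\Phi\ge0 .$$
Convexity and the gradient bound, applied on lines parallel to $\theta$, give $\int_{K\cap B_{r_0}}w\le Ct^2$.

Let $n=(M-1)(d+1)$, and let $u_1$ maximize $(r_0-|u|)^nw$ on $K\cap\overline B_{r_0}$. We may assume the maximum is positive. Put $w_1=w(u_1)$ and $r=(r_0-|u_1|)/2$. Then $w\le2^nw_1$ on $K\cap\overline B_r(u_1)$. Set
$$\epsilon=2^nC_0w_1r^{-M},\qquad s=\frac{r^{M-1}}{2^{n+1}C_0}.$$
For $z\in\operatorname{int}K^*\cap B_s(\nabla\Phi(u_1))$, maximize
$$w(u)-\epsilon\big(\Phi(u)-\Phi(u_1)-z\cdot(u-u_1)\big)$$
over $K\cap\overline B_r(u_1)$. The value at $u_1$ is $w_1$. By (P2), the values on the sphere are at most $w_1/2$. So a maximum point $u$ lies in the open ball, and $w(u)\ge w_1/2$.

The first-order condition says that $(\nabla\Phi^t(u)+\epsilon z)/(1+\epsilon)$ is a subgradient of $\Phi$ at $u$. This vector lies in $\operatorname{int}K^*$, so $u\in\operatorname{int}K$ by (P1). With $Z=\nabla\Phi-\epsilon^{-1}\nabla w$, we thus have $Z(u)=z$ and $DZ(u)\ge0$.

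The pair $(\nabla\Phi,D^2\Phi)(u)$ is a convex combination, with positive coefficients, of the corresponding pairs at $u\pm t\theta$ and of $(Z,DZ)(u)$. The function $(v,X)\mapsto(\rho^*(v)\det X)^{1/(d+1)}$ is concave for $X\ge0$. It has the same value at the pairs belonging to $u$ and $u\pm t\theta$. Hence
$$\rho^*(Z)\det DZ\le\rho(u)\le C_0\quad\text{at }u.$$
The area formula now gives
$$s^{d+1}/C_0\le C_0\,\big|K\cap B_{r_0}\cap\{w\ge w_1/2\}\big|\le Ct^2/w_1 .$$
Therefore $r_0^nw(0)\le(2r)^nw_1\le Ct^2$. $\square$

A.3. **Proof of Lemma 8.** Multiplying $\Theta$ by a constant, we may take $\kappa=1$. The measure $|u_d|\,du$ is doubling on convex sets, so (F2) applies. By uniqueness, $\Theta$ is even in $u_d$. Its minimum point therefore lies on the plane $\{u_d=0\}$, at a uniform distance from $\partial S$. We translate it to $0$ and work in a uniform neighborhood of $0$.

The derivative $\Theta_d$ has the sign of $u_d$. Lemma 7 thus applies, at points of the plane and in tangential directions, to both $\Theta$ and its Legendre transform. The two domains are upper half-spaces, with densities $u_d$ and $1$. The traces of these functions on the plane are Legendre conjugate. So $\Theta^0=\Theta(\cdot,0)$ is $C^{1,1}$ with $D^2\Theta^0\approx I$.

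A section of height $h$ based on the plane therefore has tangential size $\approx h^{1/2}$. By the volume relation in (F2), its normal size is $\approx h^{1/3}$. Rescaling by $\Lambda_r$ and using (F1), we get for $u_d>0$
$$D^2\Theta\approx\operatorname{diag}(I,u_d),\qquad\Theta_d\approx u_d^2 .$$

Following [17], we consider a quotient of the normal derivative, $k=\sqrt{\Theta_d}/u_d\approx1$. We estimate it by Krylov's boundary argument [18]. Let $(\Theta^{ij})$ be the inverse Hessian. From $\Theta^{ij}\Theta_{dij}=1/u_d$ we compute
$$\mathcal Nk:=\Theta^{ij}k_{ij}+\frac2{u_d}\Theta^{dj}k_j+\frac1{2\Theta_d}k_d=0 .$$
The equation and the bounds above are invariant under rescaling. On a rescaled $\mathcal C_1^+$, for $|z'|\le1/8$,
$$\mathcal Nu_d\ge cu_d^{-2},\qquad\big|\mathcal N|u'-z'|^2\big|\le Cu_d^{-3/2},\qquad\mathcal N(1/u_d)<0 .$$

For a small fixed $s$, the function
$$\tfrac1{32}(1+u_d/s)-|u'-z'|^2$$
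is thus a subsolution in $\{|u'-z'|<\frac14,\ 0<u_d<s\}$. It is nonpositive on the side. No condition is needed on the bottom when comparing with bounded solutions, since we may add $\epsilon/u_d$ and let $\epsilon\to0$.

Together with the interior Harnack inequality, this shows that every bounded solution $\bar k\ge0$ in $\mathcal C_1^+$ satisfies $\bar k\ge c\,\bar k(e_d/2)$ on $\mathcal C^+_{1/2}$. Apply this to $k-\inf k$ and $\sup k-k$, and iterate about each point of the plane. The oscillation of $k$ decays at a power rate, so $k$ has a Hölder trace and, for some $\lambda'>0$,
$$\Theta(u)=\Theta^0(u')+\tfrac13k(u',0)^2u_d^3+O(u_d^{3+\lambda'}).$$

Rescale at a point where $\Theta^0$ is twice differentiable and pass to the limit in the Monge–Ampère equation. This gives $2k(u',0)^2\det D^2\Theta^0=1$ almost everywhere. By (F1) in dimension $d-1$, $D^2\Theta^0$ is Hölder continuous. Taylor's formula completes the proof. $\square$

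A.4. **Proof of Lemma 9.** Divide $\mathcal D$ by $\det H$ and write $\Delta'=\beta H^{-1}:D^2_{u'}$. Let $Y$ solve
$$\mathcal D_\epsilon Y:=Y_{dd}+(|u_d|+\epsilon)\Delta'Y=0\quad\text{in }\mathcal C_{1/2},$$
with the even extension of $Z$ as boundary data. The coefficients are Lipschitz, so $Y$ is $C^2$ inside. It is even in $u_d$, and $|Y|\le\|Z\|_\infty$. For small $\epsilon$, the barrier $C\eta(2-u_d-u_d^2)$ gives $|Z-Y|\le C\eta$ on $\mathcal C_{1/2}^+$.

Tangential derivatives of $Y$ solve the same equation. Let $\chi$ be a cutoff which is independent of $u_d$ near the plane. For $i<d$,
$$\mathcal D_\epsilon(\chi^2Y_i^2)\ge-C(|u_d|+\epsilon)Y_i^2,\qquad\mathcal D_\epsilon(Y^2)\ge c(|u_d|+\epsilon)Y_i^2 .$$
Thus $\chi^2Y_i^2+C'Y^2$ is a subsolution. The maximum principle and induction bound all tangential derivatives by $C\|Z\|_\infty$ on smaller cylinders, uniformly in $\epsilon$. The equation and $Y_d(u',0)=0$ then bound all derivatives on $\mathcal C^+_{1/4}$.

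A subsequential limit as $\epsilon\to0$ is smooth up to the plane and solves the homogeneous Neumann problem for $\mathcal D$. This problem is invariant under $\Lambda_r$. Hence the Taylor terms of the limit with weights below $k$ form the required $\pi\in\mathcal H_k$. $\square$

## References

[1] L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.*, 131:135–150, 1990.

[2] L. A. Caffarelli. Some regularity properties of solutions of Monge Ampère equation. *Comm. Pure Appl. Math.*, 44:965–969, 1991.

[3] L. A. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.*, 45:1141–1151, 1992.

[4] L. A. Caffarelli. Boundary regularity of maps with convex potentials II. *Ann. of Math.*, 144:453–496, 1996.

[5] L. A. Caffarelli and C. E. Gutiérrez. Properties of the solutions of the linearized Monge–Ampère equation. *Amer. J. Math.*, 119:423–465, 1997.

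[6] L. A. Caffarelli and R. J. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.*, 171:673–730, 2010.

[7] S. Chen, J. Liu, and X. Wang. Global regularity in the Monge–Ampère obstacle problem. *arXiv:2307.00262*, 2023.

[8] S. Chen, J. Liu, and X.-J. Wang. $C^{2,\alpha}$ regularity of free boundaries in optimal transportation. *arXiv:1911.10503*, 2019.

[9] T. C. Collins and F. Tong. Boundary regularity of optimal transport maps on convex domains. *arXiv:2507.05395*, 2025.

[10] D. De Silva and O. Savin. A note on higher regularity boundary Harnack inequality. *Discrete Contin. Dyn. Syst.*, 35:6155–6163, 2015.

[11] A. Figalli. The optimal partial transport problem. *Arch. Ration. Mech. Anal.*, 195:533–560, 2010.

[12] L. Forzani and D. Maldonado. Properties of the solutions to the Monge–Ampère equation. *Nonlinear Anal.*, 57:815–829, 2004.

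[13] T. Gallouët, R. Ghezzi, and F.-X. Vialard. Regularity theory and geometry of unbalanced optimal transport. *arXiv:2112.11056*, 2021.

[14] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

[15] C. E. Gutiérrez. *The Monge–Ampère Equation*. Birkhäuser, second edition, 2016.

[16] E. Indrei. Free boundary regularity in the optimal partial transport problem. *arXiv:1210.3111*, 2012.

[17] Y. Jhaveri and O. Savin. On the regularity of optimal transports between degenerate densities. *arXiv:2105.04312*, 2021.

[18] N. V. Krylov. Boundedly inhomogeneous elliptic and parabolic equations in a domain. *Izv. Akad. Nauk SSSR Ser. Mat.*, 47:75–108, 1983.

[19] M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 211:969–1117, 2018.

[20] M.-N. Phung and M.-B. Tran. Control, optimal transport and neural differential equations in supervised learning. *arXiv:2503.15105*, version of March 2025.

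[21] D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 65(3):735–773, 2023.
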